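# A short proof of boundary bounds for the Point Packing in a Square problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Costa [Discrete Applied Mathematics **161**:2901–2909, 2013] states that, for $n\ge4$, some optimal placement of $n$ points in the unit square has at least $k(n)$ points on each of two opposite sides, where $k(n)$ is explicit. We give a short proof of this statement for all $n\ge4$ outside an explicit set of density $(2-\sqrt2)/4\approx0.146$, whose smallest element is $46$. For $n$ in that set we fall short by one point: we obtain $k(n)$ points on one side and $k(n)-1$ on the opposite side. We also show that the step of the published proof which would supply the missing point does not follow from the properties it uses. Our argument consists of one extremal choice and two moves of a single point.

*Keywords:* point packing in a square, circle packing, boundary points

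## 1. Introduction

Packing equal circles in a square is equivalent to the following problem on their centres (see [1] for a survey).

> Point Packing in a Square (PPS). Choose $n$ points of $[0,1]^2$ so that the smallest distance between two of them is as large as possible.

We write $m^*$ for the optimal distance, which is nonincreasing in $n$. Oler's inequality [2] gives the upper bound (see [1])

$$m^*\le U_n=\frac1{n-1}+\sqrt{\frac1{(n-1)^2}+\frac2{\sqrt3\,(n-1)}}. \tag{1}$$

Equivalently, $1/U_n$ is the positive solution of $f(u)=n$, where $f(u)=\frac{2}{\sqrt3}u^2+2u+1$.

Points known to lie on the boundary can be fixed in a mathematical programming formulation of PPS. For this purpose, Costa [3, Theorem 1] states that for every $n\ge4$ some optimal solution has at least

$$k(n)=2+\max\left\{0,\left\lfloor\frac1{2U_n}-\frac{\sqrt2}2\right\rfloor\right\} \tag{2}$$

points on the left side and at least $k(n)$ on the right side. His proof takes two structural properties from Locatelli and Raber [4, 5]. It then obtains two points per side by a case analysis (see also [6]), and estimates the distance between these two points.

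We give a direct argument which assumes neither property and needs no such case analysis. **It does not recover the statement of [3] for every $n$.** For all $n\ge4$ it gives $k(n)$ points on the left side and $k(n)-1$ on the right side. It gives $k(n)$ on both sides unless $n$ lies in one of the blocks $46,\dots,50$; $80,\dots,85$; and so on, described in Corollary 1. For these blocks the published proof is also incomplete, as Section 3 explains.

Apart from (1), we use only known optimal solutions: those for $4\le n\le9$, on which [3] also relies, and the value of $m^*$ for $n=22$, which serves only to settle $n=22,23,24$.

## 2. Boundary points of optimal solutions

We first recall the properties of Locatelli and Raber, and prove for $n\ge9$ the versions that we need. We then count the points on each side and compare the count with $k(n)$.

### 2.1. Moving points along the boundary

The two properties of [4], as reported in [3], are the following.

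**Property 1.** *In some optimal solution, each vertex of the square is either occupied, or has a point on each of its two sides with these two points at distance $m^*$.*

**Property 2.** *In some optimal solution, every segment of length $2m^*$ contained in a side contains a point of the solution.*

Lemmas 1 and 2 below correspond to Properties 2 and 1 respectively, and the credit for these statements belongs to Locatelli and Raber. Their proofs are in the report [5], which we have not consulted. A related one-point move fills the corners of an equilateral triangle; it is due to Davis and is reproduced in [7, Theorem 2.3].

In this subsection $n\ge9$. The optimal distance for nine points is $1/2$ [8], so $s=1/m^*\ge2$. We rescale the square to $Q=[0,s]^2$.

A *configuration* is a set of at least $n$ points of $Q$ with pairwise distances at least $1$. For a configuration $P$ and a side $e$, let $N(e)=|P\cap e|$. We call $P$ *extremal* if it maximizes the sum of $N(e)$ over the four sides. Configurations exist, and the sum is a bounded integer, so extremal configurations exist.

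**Lemma 1.** *Let $P$ be extremal and let $e$ be a side. Every point of $e$ is at distance less than $1$ from $P\cap e$.*

*Proof.* Let $e$ be the bottom side. Suppose that the compact set $Z$ of points of $e$ at distance at least $1$ from all points of $P\cap e$ is nonempty. Some point of $P$ is at distance less than $1$ from $Z$, since otherwise we could add a point of $Z$ to $P$. Let $p$ be a lowest such point of $P$, and let $z$ be a point of $Z$ nearest to $p$. We show that $p$ can be moved to $z$.

After a horizontal translation, and a reflection if necessary, we have $z=(0,0)$ and $p=(-t,h)$ with $0\le t<1$ and $0\le h<1$.

If $t>0$, then $(-1,0)\in P$. Indeed, for small $\varepsilon>0$ the point $(-\varepsilon,0)$ of $e$ is nearer to $p$ than $z$ is, so it is not in $Z$. As $z\in Z$, the finite set $P\cap e$ must then have a point with abscissa in $(-1-\varepsilon,-1]$, for every small $\varepsilon$. The distance from $p$ to $(-1,0)$ gives

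$$(1-t)^2+h^2\ge1, \tag{3}$$

and (3) is trivially true if $t=0$.

Suppose that $w=(x,y)\in P\setminus\{p\}$ satisfies $x^2+y^2<1$. By the choice of $p$ we have $y\ge h$, and hence by (3)

$$0\le (y-h)^2\le y^2-h^2<(1-t)^2-x^2 .$$

In particular $x<1-t$, and therefore

$$|w-p|^2<(x+t)^2+(1-t)^2-x^2=1-2t(1-t-x)\le1 .$$

This is impossible, so replacing $p$ by $z$ gives a configuration.

The point $p$ is not on $e$, because $z\in Z$ and $|p-z|<1$. It is not on the top side, because $h<1$. If it is on a vertical side, then $t=0$, since otherwise $e$ extends on both sides of its abscissa; so $z$ is on the same vertical side. The move therefore increases $N(e)$ and decreases none of the other three counts. This contradicts extremality. □

Let $P$ be extremal. For a side $e$ and an endpoint $v$ of $e$, call the distance from $v$ to $P\cap e$ a *leg*. Each side has two legs, and so does each vertex. By Lemma 1, all legs are less than $1$. Since $s\ge2$, each side contains at least two points of $P$.

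**Lemma 2.** *There is an extremal configuration in which the legs $a,b$ at each vertex satisfy $a^2+b^2\le1$.*

*Proof.* Take an extremal $P$ and a vertex at which $a^2+b^2>1$. By symmetry, assume that the vertex is the origin and that the legs end at $A=(0,a)$ and $B=(b,0)$, with $0<b\le a<1$.

At the corners of the rectangle $[0,b]\times[0,1]$, the convex function $w\mapsto|w-A|^2+|w-B|^2$ takes the values $a^2+b^2$ and $1+(1-a)^2+b^2$. Both are less than $2$. Hence the rectangle contains no point of $P$ other than $A$ and $B$, and every other point $(x,y)\in P$ has $x>b$ or $y>1$.

Move $B$ leftwards to $(\sqrt{1-a^2},0)$. It recedes from the points with $x>b$, stays at distance more than $1$ from those with $y>1$, and ends at distance $1$ from $A$. No count $N(e)$ changes, so the new configuration is extremal. The other seven legs are unchanged, because the bottom side has a second point to the right of $B$. We can therefore treat the four vertices in turn. □

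### 2.2. Counting the points on the sides

**Theorem 1.** *For every $n\ge4$, the PPS problem has an optimal solution with at least $k_1$ points on the left side and at least $k_2$ points on the right side, where*

$$k_1=2+\max\left\{0,\left\lfloor\frac1{2m^*}-\frac{\sqrt2}2\right\rfloor\right\},\qquad k_2=2+\max\left\{0,\left\lfloor\frac1{2m^*}-\frac{2+\sqrt2}4\right\rfloor\right\}.$$

*Proof.* For $4\le n\le8$ we have $m^*\ge1/2$, so $k_1=k_2=2$, and the known optimal solutions [1] suffice. Those for $n=4,5,8$ contain all four vertices. Those for $n=6$ and $n=7$ are, with $d=4-2\sqrt3$,

$$(0,0),\ (1,0),\ (\tfrac12,\tfrac13),\ (0,\tfrac23),\ (1,\tfrac23),\ (\tfrac12,1)$$

and

$$(0,0),\ (d,0),\ (0,d),\ (d,d),\ (1,\tfrac d2),\ (\tfrac d2,1),\ (1,1).$$

Now let $n\ge9$, take $P$ from Lemma 2, and let $\lambda(e)$ be the sum of the two legs of a side $e$. Applying Lemma 1 to midpoints shows that consecutive points of $P\cap e$ are less than $2$ apart. Since $N(e)\ge2$, we get $s<\lambda(e)+2(N(e)-1)$, that is,

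$$N(e)\ge\kappa(\lambda(e)),\qquad\text{where }\ \kappa(\lambda)=2+\left\lfloor\frac{s-\lambda}2\right\rfloor . \tag{4}$$

The function $\kappa$ is nonincreasing, and since $s\ge2$ we have $k_1=\kappa(\sqrt2)$ and $k_2=\kappa(1+\sqrt2/2)$. Three facts follow from (4).

(i) Every side has $\lambda(e)<2$, and hence $N(e)\ge\kappa(2)\ge k_1-1$.

(ii) Some side has $N(e)\ge k_1$. Indeed, the two legs at a vertex sum to at most $\sqrt2$, so some side has $\lambda(e)\le\sqrt2$.

(iii) Two opposite sides both have $N(e)\ge k_2$. Otherwise a vertical side and a horizontal side would both have $\lambda(e)>1+\sqrt2/2$. Both legs at their common vertex would then exceed $\sqrt2/2$, contrary to Lemma 2.

If $k_2=k_1$ we use (iii), and if $k_2<k_1$ we use (i) and (ii). In either case, after a rotation, $P$ has at least $k_1$ points on the left side and at least $k_2$ on the right side.

It remains to discard surplus points. The square grid shows that $s\le\lceil\sqrt n\,\rceil-1<\sqrt n$, so $k_1+k_2\le s+3\le n$. We can thus keep exactly $n$ points of $P$, including the required ones, and scale back to the unit square. □

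To compare Theorem 1 with (2), define for each integer $i\ge1$ the block

$$E_i=\left\{n\in\mathbb N:\ f(2i+\sqrt2)\le n<f\!\left(2i+1+\tfrac{\sqrt2}2\right)\right\}.$$

The first blocks are $E_1=\{22,23,24\}$, $E_2=\{46,\dots,50\}$ and $E_3=\{80,\dots,85\}$. The defining intervals have length $1-\sqrt2/2$ and period $2$ in the argument of the quadratic $f$. Hence the union of the blocks has natural density $(2-\sqrt2)/4$.

**Corollary 1.** *For every $n\ge4$, some optimal solution has at least $k(n)$ points on the left side and at least $k(n)-1$ on the right side. Some optimal solution has at least $k(n)$ points on both sides, except possibly when*

$$n\in E_i\ \text{ for some } i\ge2\qquad\text{and}\qquad \frac1{m^*}<2i+1+\frac{\sqrt2}2 .$$

*In particular, both sides can be given $k(n)$ points for $4\le n\le45$.*

*Proof.* By (1) we have $k_1\ge k(n)$. Since $k_2\ge k_1-1$, the first claim follows.

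Suppose that $k_2<k(n)$. Then $i=k(n)-2\ge1$, and the definitions of $k(n)$ and $k_2$ give

$$2i+\sqrt2\le\frac1{U_n}\le\frac1{m^*}<2i+1+\frac{\sqrt2}2 .$$

As $f$ is increasing and $f(1/U_n)=n$, we get $n\in E_i$. Finally, the optimal distance for $22$ points is $0.2679\ldots$ [9]. Thus $1/m^*>3.73>3+\sqrt2/2$ for $n\in E_1$, which excludes $i=1$. □

## 3. The remaining instances

The proof in [3] asserts that, after exchanging the horizontal and vertical sides if necessary, the extreme points on each vertical side are at least $1-\sqrt2\,m^*$ apart. In our notation, two opposite sides should both have $\lambda(e)\le\sqrt2$. The reason given is that the worst case occurs when the legs equal $\sqrt2/2$.

However, two *adjacent* sides can both have $\lambda(e)>\sqrt2$, and then exchanging the sides does not help. The following example shows that Properties 1 and 2 allow this.

Fix an integer $j\ge2$ and a number $c<1$ close to $1$. Put $b=\sqrt{1-c^2}$ and $s=\sqrt2/2+(2j-1)c$. In $[0,s]^2$ take

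- the $j$ points $(0,\ \sqrt2/2+2ic)$, $0\le i<j$, on the left side;
- $\lfloor s-b\rfloor+1$ equally spaced points from $(b,s)$ to $(s,s)$ on the top side;
- the mirror images of these points in the diagonal $x=y$.

Consecutive points on a side have distance in $[1,2)$. The vertex $(s,s)$ is occupied, and the legs at the other vertices are $(\sqrt2/2,\sqrt2/2)$, $(c,b)$ and $(b,c)$. The minimum distance is therefore $1$, and the conditions of Properties 1 and 2 both hold with this distance.

Nevertheless, the left and bottom sides both have $\lambda(e)=c+\sqrt2/2>\sqrt2$, and each contains only $j$ points. As $c\to1$, we have $s/2\to j-1+(2+\sqrt2)/4$. So for any constant $\gamma<(2+\sqrt2)/4$, including $\gamma=\sqrt2/2$, and for $c$ close enough to $1$,

$$2+\lfloor s/2-\gamma\rfloor\ge j+1 .$$

No pair of opposite sides has this many points on both sides. Thus the constant in $k_2$ is the best that the conditions of Properties 1 and 2 alone can give.

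These point sets are not optimal solutions, so they do not disprove the statement of [3]. They show that the remaining instances need further information about optimal solutions.

## 4. Conclusion

Maximizing the number of incidences with the sides yields both boundary properties in a single solution, each by moving one point. A count of gaps and legs then proves Costa's statement for every $n\ge4$ outside the blocks $E_i$, $i\ge2$.

Inside these blocks it is valid to fix $k(n)$ points on one side and $k(n)-1$ on the opposite side. We have neither proved nor disproved that the last point can be fixed as well. Since Theorem 1 is stated in terms of $m^*$, better upper bounds apply directly. For example, the bound $m^*\le0.1752$ for $n=46$ would settle all of $E_2$.

## References

[1] P. G. Szabó, M. C. Markót, T. Csendes, E. Specht, L. G. Casado, I. García, New Approaches to Circle Packing in a Square: With Program Codes, Springer, New York, 2007.

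[2] N. Oler, An inequality in the geometry of numbers, Acta Mathematica 105 (1961) 19–48.

[3] A. Costa, Valid constraints for the Point Packing in a Square problem, Discrete Applied Mathematics 161 (2013) 2901–2909.

[4] M. Locatelli, U. Raber, Packing equal circles in a square: a deterministic global optimization approach, Discrete Applied Mathematics 122 (2002) 139–166.

[5] M. Locatelli, U. Raber, Packing Equal Circles in a Square: I. Theoretical Results, Tech. Rep. 08-99, Dipartimento Sistemi e Informatica, Università di Firenze, 1999.

[6] A. Costa, I. Tseveendorj, Symmetry breaking constraints for the problem of packing equal circles in a square, in: Proceedings of ICORES 2012, SciTePress, 2012, pp. 5–10.

[7] G. Wang, J. Yue, X. Zeng, A proof of the Erdős–Oler conjecture, arXiv:2612.21789, 2026.

[8] J. Schaer, The densest packing of 9 circles in a square, Canadian Mathematical Bulletin 8 (1965) 273–277.

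[9] K. J. Nurmela, P. R. J. Östergård, More optimal packings of equal circles in a square, Discrete & Computational Geometry 22 (1999) 439–457.
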